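# Local Convergence of a Nonsmooth Newton Method for Semidefinite Programs from Random Starting Points Is Undecidable without Dual Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Nagel proved local quadratic convergence of a nonsmooth Newton method for semidefinite programs under a nondegeneracy condition, and suggested that this condition might not be necessary. We show that no checkable condition describes the remaining cases. Fix $\delta>0$. From a two-counter machine we compute a rational semidefinite program with primal and dual Slater points, a unique and primal nondegenerate solution, and a Lipschitz error bound. Run the method, with unit steps and in exact arithmetic, from a uniformly random point of a sufficiently small ball around the solution. If the machine does not halt, the method converges quadratically with probability at least $1-\delta$. If it halts, then with probability at least $1-\delta$ the method reaches a singular Newton system, none of whose solutions stays close to the optimum. A variant shows that, at a primal and dual nondegenerate solution without strict complementarity, it is undecidable whether the inertia of the iterates settles with high probability.

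**Keywords:** Semidefinite programs, Newton's method, quadratic convergence, nondegeneracy, strict complementarity, undecidability.

## 1 Introduction

Given symmetric matrices $C,A_1,\dots,A_m$ and numbers $b_1,\dots,b_m$, consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0. \tag{1}$$

Its optimality conditions can be written as a nonsmooth equation in $W=(X,\lambda,S)$:

$$\Theta(W):=\begin{pmatrix}\sum_i\lambda_iA_i+S-C\\ (A_i\bullet X-b_i)_{i=1}^m\\ X+S-|X-S|\end{pmatrix}=0. \tag{2}$$

Kanzow and Nagel [13] showed that Newton's method for (2) can converge quadratically to a solution $W^*$ that is not strictly complementary. They assume linear independence of the $A_i$ and a nondegeneracy condition, called (A.4), and deduce that all elements of the B-subdifferential $\partial_B\Theta(W^*)$ are invertible. Chan and Sun [7] later proved that this invertibility is equivalent to primal and dual nondegeneracy in the sense of [1]. After a numerical experiment on their Example 5.2, Kanzow and Nagel remark that (A.4) might not be needed for fast convergence.

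More recent results weaken the assumptions by changing the method. Feng, Ding and Li [10] add a correction step and need only primal nondegeneracy and a weak second order condition. Bao, Ding, Feng and Li [4] use a stratification of the matrix space. Deng, Hu, Deng and Wen [8] obtain superlinear convergence by showing that their iterates eventually stay on a manifold where the residual is smooth. For the unmodified method, one may hope for a criterion that ignores a small set of bad starting points. Griewank [12] gave a sufficient condition of this kind for singular smooth equations.

Our aim is to show that no such criterion can be both checkable and complete. There are degenerate programs on which the method converges quadratically from nearly all nearby points, and others on which it breaks down from nearly all nearby points. No algorithm can tell the two kinds apart. This holds even if the solution is supplied with the data, is unique, is primal nondegenerate and satisfies a Lipschitz error bound. The reason is that the errors of the iterates can carry out an arbitrary computation while they tend to zero quadratically. When strict complementarity fails, the result of this computation can be made to determine the signs of the small eigenvalues of $X-S$.

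The closest undecidability result we know concerns the starting points from which the complex Newton method for a cubic polynomial converges, in the real number model [6]. Our statement is local, concerns the problem data, and holds in the Turing model. We borrow three ideas. Piecewise affine maps can simulate machines [5, 14], and simulations can be made tolerant of errors [11]. Piecewise linear maps are logarithmic limits of subtraction-free rational maps; such limits were used for interior-point methods in [2]. Computations have also been embedded into the simplex method [9].

Section 2 states the method and the main theorem. Section 3 turns a machine into a quadratic map, and Section 4 builds this map into a semidefinite program. The convergence analysis follows in Section 5. Section 6 contains the undecidability statements and some examples, and Section 7 some final remarks.

We use the following notation. $A\bullet B$ is the trace inner product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The projection onto the positive semidefinite cone is $\Pi$, and $|Z|=\Pi(Z)+\Pi(-Z)$. A star on a linear operator denotes its adjoint. The *defect* of a solution is $n-\operatorname{rank}X^*-\operatorname{rank}S^*$, where $n$ is the order of the matrices.

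## 2 Nonsmooth Newton Method and Main Result

We study Algorithm 2.2 of [13] with stopping tolerance zero.

**Algorithm 2.1** Choose $W^0$. For $t=0,1,\dots$, stop if $\Theta(W^t)=0$. Otherwise choose $\mathcal H\in\partial_B\Theta(W^t)$ and let $W^{t+1}$ solve $\mathcal H(W^{t+1}-W^t)=-\Theta(W^t)$.

If $Z^t:=X^t-S^t$ is nonsingular, then $\Theta$ is smooth near $W^t$ and $\mathcal H=\nabla\Theta(W^t)$. Only this case will occur.

A run is *regular* if all $Z^t$ and all $\nabla\Theta(W^t)$ are nonsingular and $W^t\to W^*$ quadratically. A run has an *$r$-breakdown* at iteration $t$ if:

- $Z^0,\dots,Z^t$ are nonsingular;
- $\nabla\Theta(W^t)$ is the first singular Jacobian of the run;
- every solution $W^{t+1}$ of the Newton system, if there is one, satisfies $\|W^{t+1}-W^*\|\ge r$.

All our programs have the following properties.

**Assumption 2.2**

(a) The $A_i$ are linearly independent, and (1) and its dual are strictly feasible.

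(b) $W^*$ is the only solution of (2).

(c) (Primal nondegeneracy) No nonzero matrix $D\in\operatorname{span}\{A_i\}$ satisfies $DX^*=0$.

(d) (Error bound) $\|W-W^*\|=O(\|\Theta(W)\|)$ as $W\to W^*$.

A *machine* has finitely many states and two nonnegative integer counters. In each step it reads its state and tests the counters for zero. Depending on the outcome, it enters a new state and changes each counter by at most one. Some states are *marked*. The machine starts in an unmarked state with empty counters and runs forever. By marking the halting states, one sees that the machines which never reach a marked state do not form a recursively enumerable set [15].

**Theorem 2.3** *Fix a rational $\delta\in(0,\frac12)$. There is an algorithm which computes, from a machine, an integer $\nu$ and two programs* (N) *and* (D) *with rational data, each with a rational solution $W^*$ satisfying Assumption 2.2, such that the following holds. Let $W^0$ be uniformly distributed in the ball of radius $\varepsilon$ around $W^*$, where $\varepsilon>0$ is sufficiently small.*

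*(a) If the machine never reaches a marked state, the run on* (D) *is regular with probability at least $1-\delta$.*

*(b) If it first reaches a marked state after $i$ steps, the run on* (D) *has an $r$-breakdown at iteration $\nu i+3$ with probability at least $1-\delta$. Here $r>0$ is independent of $\varepsilon$.*

*(c) For* (N)*, the defect is one and all elements of $\partial_B\Theta(W^*)$ are invertible. With probability at least $1-\delta$, the run is regular and has the following property for all $t\ge3$: the matrix $Z^t$ has two positive eigenvalues if the state after $\lfloor(t-3)/\nu\rfloor$ steps is marked, and one otherwise.*

We shall work with an equation for the error. Let $\mathcal L$ be the orthogonal complement of the $A_i$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal L$. For a nonsingular $Z=X-S$, put

$$Z^*:=X^*-S^*,\qquad E:=Z-Z^*,\qquad J:=\Pi'(Z).$$

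In an eigenbasis of $Z$ with eigenvalues $\pi_i$, the self-adjoint operator $J$ multiplies the entry $(i,j)$ by

$$\frac{\max(\pi_i,0)+\max(\pi_j,0)}{|\pi_i|+|\pi_j|}. \tag{3}$$

The last block of (2) equals $2(X-\Pi(Z))$, and $JZ=\Pi(Z)$. Hence the next iterate is characterized by

$$\Delta X:=X^+-X^*\in\mathcal L,\qquad \Delta S:=S^+-S^*\in\mathcal L^\perp,\qquad X^+=JZ^+.$$

In terms of $E^+=\Delta X-\Delta S$, this reads

$$(\mathcal P-J)E^+=R,\qquad R:=-(I-J)X^*-JS^*=\Pi(Z)-X^*-JE. \tag{4}$$

For linearly independent $A_i$, the Jacobian is invertible if and only if $\mathcal P-J$ is, and $\|W^+-W^*\|$ is comparable to $\|E^+\|$. Since $\Pi$ is strongly semismooth [16], we have $R=O(\|E\|^2)$.

## 3 Quadratic Formulation of a Machine

We first simulate the machine by a periodic sequence of homogeneous quadratic maps $f_t:\mathbb R^d\to\mathbb R^d$. The coordinates are called *registers*. The first register is the *carrier*, and every $f_t$ squares it.

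Given a positive vector $\bar x$, a *pseudo-orbit* is a finite or infinite sequence of positive vectors $x_1,x_2,\dots$ with carrier $1$ such that, in every coordinate, $x_1$ is within a factor $2$ of $\bar x$ and $x_{t+1}$ is within a factor $2$ of $f_t(x_t)$.

Given a period $\nu$, put $\chi_1:=-1$. For $t\ge2$, put $\chi_t:=1$ if the state after $\lfloor(t-2)/\nu\rfloor$ steps is marked, and $\chi_t:=-1$ otherwise.

**Lemma 3.1** *From a machine one can compute a period $\nu\ge100$, maps $f_t=f_{t+\nu}$ whose components are nonzero quadratic forms with nonnegative integer coefficients, a rational vector $\bar x$, an integer quadratic form $\psi_0$ with $|\psi_0(x)|\le\|x\|^2$, and numbers $\eta_t\to0$ with*

$$0<\eta_t^{1.01}\le\eta_{t+1}\le\eta_t\le\tfrac12, \tag{5}$$

*such that every pseudo-orbit has the following properties:*

*(a) All coordinates of $x_t$ lie in $[\eta_t^{103},\eta_t^{-1}]$.*

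*(b) $\eta_t^{204}\le\chi_t\psi_0(x_t)\le\eta_t^{195}$ and $\|\nabla\psi_0(x_t)\|\le\eta_t^{95}$.*

**Proof.** *Step 1: a piecewise linear map.* Encode the configuration after $i$ steps by a vector $\bar w_i$. It consists of the indicator vector of the state, the two counters, and a last coordinate which is $1$ for marked states and $-1$ otherwise.

The function $s\mapsto\min(1,\max(0,3s-1))$ recovers the state bits and the zero tests exactly from data with error at most $\frac13$. The next state, its mark and the counter changes are given by Boolean functions of these bits. Hence there is a map $\Phi$, built from the coordinates and the constants $0,1$ by $+$, $-$ and $\max$, such that

$$\|w-\bar w_i\|_\infty\le\tfrac13\quad\Longrightarrow\quad\|\Phi(w)-\bar w_{i+1}\|_\infty\le\|w-\bar w_i\|_\infty. \tag{6}$$

*Step 2: a rational map.* In the expression for $\Phi$, replace $0,1,+,-,\max$ by $1,\mu,\times,\div,+$, respectively. For $\mu\ge2$, the resulting map satisfies

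$$\log_\mu\tilde\Phi(\mu^w,\mu)=\Phi(w)+O(1/\log\mu)$$

coordinatewise and uniformly in $w$. This follows from $0\le\log_\mu(\mu^a+\mu^b)-\max(a,b)\le\log_\mu2$.

Consider the update $(\xi,\mu)\mapsto(\tilde\Phi(\xi,\mu)^2,\mu^2)$. Store $\mu$ and each coordinate of $\xi$ as a quotient of two registers. The update can then be carried out by $\nu_0$ instructions that add, multiply or copy positive numbers. They use work registers, and only the last instruction overwrites the stored pairs, all at once.

Put $\nu:=100\nu_0$ and precede these instructions by $\nu-\nu_0$ idle steps. Multiplication by the carrier makes every step homogeneous quadratic. Initially, let $\mu=2^L$ and $\xi=\mu^{\bar w_0}$, and let the work registers equal $1$.

No subtraction occurs. Therefore the errors of a pseudo-orbit change the result of one period by a bounded factor, independently of $L$. Let $L_i$ and $w_i$ be the values of $\log_2\mu$ and $\log_\mu\xi$ at time $\nu i+1$. Then

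$$L_{i+1}=2L_i+O(1),\qquad w_{i+1}=\Phi(w_i)+O\big((1+\|\Phi(w_i)\|)/L_i\big).$$

For large $L$ we have $L_i\ge(3/2)^iL/2$, while $\|\bar w_i\|_\infty\le i+1$. By (6) and induction,

$$\|w_i-\bar w_i\|_\infty\le O(1/L)\sum_{j\ge0}(j+3)(2/3)^j\le\tfrac13.$$

Let $m_+$ and $m_-$ be the numerator and denominator of the last coordinate of $\xi$. Enlarging $L$, we obtain the following for $\nu i<t\le\nu(i+1)$: the quotient $m_+/m_-$ is at least $8$ if the state after $i$ steps is marked, and at most $\frac18$ otherwise.

Now fix $L$. An instruction at most doubles the largest modulus of the logarithm of a register and adds a constant. An idle step only adds a constant. All these logarithms are therefore $O(2^{\nu_0i})$ during period $i$.

*Step 3: a clock and the output.* For $t-1=100j+l$ with $0\le l<100$, put

$$\eta_t:=2^{-N2^j(1+l/100)},$$

where $N$ is a large integer. Then (5) holds. Since $j\ge\nu_0i$ during period $i$, the registers of Step 2 lie in $[\eta_t,\eta_t^{-1}]$.

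Add registers $g'$ and $g$ with initial values $2^{-N}$ and $2^{-100N}$. Replace $g$ by $gg'$ in every step, and square $g'$ when $l=99$. Without errors, $g'=2^{-N2^j}$ and $g=\eta_t^{100}$. The errors in the logarithms are $O(2^j)$, independently of $N$. For large $N$ we thus have $g'\in[\eta_t^2,1]$ and $g\in[\eta_t^{101},\eta_t^{99}]$.

Finally, add registers $h_+$ and $h_-$ with initial values $\eta_1^{100}$ and $8\eta_1^{100}$, and replace $h_\pm$ by $gm_\pm$ in every step. They lie in $[\eta_t^{103},\eta_t^{96}]$, and $(h_+/h_-)^{\chi_t}\ge2$. The form $\psi_0:=g(h_+-h_-)$ satisfies (b).

All implied constants can be read off from the instructions, so $L$ and $N$ are computable. $\square$

Next we remove the dependence on $t$ and on the initial vector. Let $u\in\mathbb R^{\nu d+1}$ consist of register vectors $x^{[i]}\in\mathbb R^d$, with $i$ taken modulo $\nu$, and one more coordinate $\tau$. The *layers* of $u$ are $u^{[0]}:=(x^{[0]},\tau)$ and $u^{[i]}:=x^{[i]}$ for $i\ne0$.

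For an integer $\kappa$, define a homogeneous quadratic map $Q$ as follows. The registers of $Q(u)$ in layer $i+1$ are $f_i(x^{[i]})$, with $\kappa\tau^2\bar x$ added when $i=0$. The $\tau$-coordinate of $Q(u)$ is zero. Put

$$\psi(u):=\sum_i\psi_0(x^{[i]})-\kappa\tau^2,\qquad\mathcal U_b:=\{u:\ \|u\|\le b,\ |\tau|\ge1/b\}.$$

**Lemma 3.2** *Given an integer $b\ge1$, one can compute $\kappa$ such that every $u_0\in\mathcal U_b$ satisfies $\psi(u_0)\le-1$, and its orbit $u_{t+1}=Q(u_t)$ has the following properties for $t\ge1$:*

*(a) The registers of $u_t$ in layer $t$ are $s_tx_t$, where $s_t=s_1^{2^{t-1}}\ge4$ is the carrier, $x_1$ is within a factor $\frac32$ of $\bar x$, and $x_{t+1}=f_t(x_t)$.*

*(b) The $\tau$-coordinate of $u_t$ vanishes, and the other layers have total norm at most $\eta_t^{400}s_t$.*

**Proof.** Choose $C_0\ge1$ with $\|f_i(x)\|\le C_0\|x\|^2$ for all $i$. Layer $1$ of $u_1$ is $\kappa\tau^2\bar x+O(1)$ as $\kappa\to\infty$. The layers of $u_t$ other than layer $t$ have total norm at most $(C_0^2b^2)^{2^{t-1}}$, and $\eta_t\ge\eta_1^{2^{t-1}}$. All claims therefore hold above an explicit threshold for $\kappa$. $\square$

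Thus the coordinate $\tau$ loads the initial configuration in the first step, and afterwards only one layer is large at a time. The latter property will suppress the unwanted quadratic terms of Newton's method.

## 4 Construction of the Semidefinite Programs

The matrix indices are split into $\{0\}$, $\beta=\{1,\dots,k\}$ and a set $\gamma$. The two programs differ in the following data.

- For (N), let $k=1$, $\mathcal K=\{0\}$, $v=0$ and $\theta=1$. The family $(B_l)$ consists of the single matrix $(1)$.
- For (D), choose $k_0$ with $k_0(k_0-1)/2>\nu d+2$ and an even $k\ge k_0$. Let $\mathcal K$ be the space of symmetric $k\times k$ matrices that have zero diagonal and vanish outside the leading $k_0\times k_0$ block. Put $v=e_1+e_2$ and $\theta=2$. The family $(B_l)$ consists of the matrices $e_{2i-1}e_{2i-1}^T\pm e_{2i}e_{2i}^T$ and the matrices $e_ie_j^T+e_je_i^T$ with $i<j$ and $j>k_0$.

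In both cases $(B_l)$ is an orthogonal basis of $\mathcal K^\perp$ with $\|B_l\|^2=\theta$. We write $\mathcal P_{\mathcal K}$ for the orthogonal projection onto $\mathcal K$.

The set $\gamma$ indexes vectors $q=(u,y)$. Here $u$ is as in Section 3, and $y$ has one coordinate for each $B_l$ and one further coordinate, denoted by $*$. We call the coordinates of $y$ the *readout coordinates*. Put

$$\mathcal B(Y):=\sum_l(B_l\bullet Y)e_l\in\mathbb R^\gamma.$$

Let $\iota$ be the integer vector, supported on the readout coordinates, with $\mathcal B^*\iota=-I$ and $\iota_*=-1$. Let $\mathcal Q$ be the linear map on symmetric matrices determined by

$$\mathcal Q(qq^T)=(Q(u),0)+\psi(u)\iota.$$

For positive integers $c$ and $\Lambda$, put $\sigma:=1/(2\theta c^2)$, so that $2c^2\sigma\mathcal B^*\mathcal B=I-\mathcal P_{\mathcal K}$. The program is

$$\begin{aligned}\min\quad&\sigma\operatorname{tr}X_{\gamma\gamma}\\ \text{s.t.}\quad&X_{00}=1+\tfrac\sigma2\operatorname{tr}X_{\gamma\gamma},\qquad X_{\beta0}=0,\\ &X_{\gamma0}=-\Lambda\mathcal Q(X_{\gamma\gamma})+c\,\mathcal B(X_{\beta\beta})+(v^TX_{\beta*})e_*,\qquad X\succeq0.\end{aligned} \tag{7}$$

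It has $m=n$ constraints and the solution

$$X^*=e_0e_0^T,\qquad \lambda^*=0,\qquad S^*=\operatorname{diag}(0,0,\sigma I).$$

We regard $\mathcal K$, placed in the block $\beta\beta$, as a subspace of $\mathcal L$. A matrix $\Delta S\in\mathcal L^\perp$ has an arbitrary column $0$. With $z:=\Delta S_{\gamma0}$, its other blocks are

$$\Delta S_{\beta\beta}=-2c\mathcal B^*z,\qquad\Delta S_{\beta\gamma}=-z_*ve_*^T,\qquad\Delta S_{\gamma\gamma}=2\Lambda\mathcal Q^*z-\tfrac\sigma2\Delta S_{00}I. \tag{8}$$

For a map $J_\beta$ on symmetric $k\times k$ matrices, define $J_0$ blockwise. It acts as $J_\beta$ on the block $\beta\beta$. It multiplies the blocks $00$ and $\beta0$ by $1$, the block $\gamma0$ by $1/(1+\sigma)$, and the blocks $\beta\gamma$ and $\gamma\gamma$ by $0$.

Write $Y:=\Delta X_{\beta\beta}$, $\xi:=\Delta X_{\gamma0}$ and $T^+:=E^+_{\beta\beta}$. Then $(\mathcal P-J_0)E^+=R$ means

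$$\begin{gathered}\Delta S_{00}=R_{00},\quad\Delta S_{\beta0}=R_{\beta0},\quad\Delta X_{\beta\gamma}=R_{\beta\gamma},\quad\Delta X_{\gamma\gamma}=R_{\gamma\gamma},\\ \sigma\xi+z=(1+\sigma)R_{\gamma0},\qquad Y=J_\beta T^++R_{\beta\beta}.\end{gathered} \tag{9}$$

Together with (7) and (8), this gives

$$\begin{aligned}\xi&=-\Lambda\mathcal Q(R_{\gamma\gamma})+c\mathcal B(Y)+(v^TR_{\beta*})e_*,\\ T^+&=\mathcal P_{\mathcal K}Y+2c\mathcal B^*\big(\sigma\Lambda\mathcal Q(R_{\gamma\gamma})+(1+\sigma)R_{\gamma0}\big).\end{aligned} \tag{10}$$

**Lemma 4.1** *(a) If $J_\beta$ is linear and self-adjoint with $0\preceq J_\beta\preceq I$, then $\ker(\mathcal P-J_0)=\{D\in\mathcal K: J_\beta D=D\}$.*

*(b) The program (7) satisfies Assumption 2.2.*

**Proof.** (a) Let $R=0$. Then $D:=T^+=\mathcal P_{\mathcal K}Y$ and $Y=J_\beta D$, so $D\bullet(D-J_\beta D)=0$. Hence $Y=J_\beta D=D$. It follows that $\xi=z=0$ and that all other blocks vanish. The converse follows from $\mathcal K\subseteq\mathcal L$.

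(b) Each constraint contains its own entry of column $0$. This gives linear independence, primal nondegeneracy and uniqueness of the dual solution. An optimal $X$ has zero rows in $\gamma$, so $X_{\beta\beta}\in\mathcal K$. This block is positive semidefinite with zero trace, and therefore $X=X^*$.

For a primal Slater point, take a small multiple of $I$ as the block indexed by $\beta\cup\gamma$ and compute column $0$ from (7). For a dual one, add to $S^*$ a small multiple of the matrix (8) with $\Delta S_{00}=1$, $\Delta S_{\beta0}=0$ and $z=\iota/(2c)$. This matrix is positive definite on $\ker S^*$.

The directional derivative of $\Pi$ at $Z^*$ is $J_0$ with $J_\beta=\Pi$, see [16]. For this choice and $R=0$, the computation in (a) gives $D\in\mathcal K$ and $D\bullet(D-\Pi(D))=0$. Thus $D\succeq0$, so $D=0$ and $E^+=0$. The directional derivative of $\Theta$ at $W^*$ therefore vanishes only in the zero direction. Since $\Theta$ is Lipschitz, the error bound follows. $\square$

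We now expand the Newton step. Write

$$E=\begin{pmatrix}a&p^T&(1+\sigma)q^T\\ p&T&F\\ (1+\sigma)q&F^T&G\end{pmatrix},\qquad M:=\sigma aI+G,\qquad w:=Mq+F^Tp.$$

We need two situations:

(A) $E=\varepsilon H$, where $\varepsilon>0$ and $H$ lies in a fixed compact set on which $H_{\beta\beta}$ is nonsingular.

(B) $T$ is definite, and its eigenvalues have modulus at least $\|E\|^{5/4}$.

The symbol $\doteq$ denotes equality up to $O(\|E\|^3)$.

**Lemma 4.2** *Assume (A) or (B), let $E$ be small, and put $J_\beta:=\Pi'(T)$. Then $Z$ is nonsingular, its $k$ small eigenvalues have the same signs as the eigenvalues of $T$, and $J=J_0+O(\|E\|)$. Moreover,*

$$\begin{aligned}R_{00}&\doteq-\sigma\|q\|^2,&R_{\beta0}&\doteq\Pi(-T)p-Fq,\\ R_{\gamma0}&\doteq-w/(1+\sigma),&R_{\beta\gamma}&\doteq-pq^T-\Pi(T)F/\sigma,\\ R_{\gamma\gamma}&\doteq-qq^T,&R_{\beta\beta}&\doteq-(I-J_\beta)(pp^T)-J_\beta(FF^T)/\sigma.\end{aligned} \tag{11}$$

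**Proof.** The eigenvalues $1,0,-\sigma$ of $Z^*$ are separated. Hence an orthogonal matrix of the form $I+O(\|E\|)$ block-diagonalizes $Z$. By first order perturbation theory, its columns in $\beta$ and the middle diagonal block can be taken as

$$V_\beta=\begin{pmatrix}-p^T\\ I\\ F^T/\sigma\end{pmatrix}+O(\|E\|^2),\qquad Z_\beta=T+O(\|E\|^2). \tag{12}$$

This gives the claim on the signs. We have $\Pi'(Z_\beta)=\Pi'(T)+O(\varepsilon)$ in case (A) and $\Pi'(Z_\beta)=\Pi'(T)$ in case (B). Now (3) yields $J=J_0+O(\|E\|)$.

Since $R=O(\|E\|^2)$, we have $R_{\beta\beta}\doteq V_\beta^TRV_\beta$. The formula for this block then follows from (4) and (12).

For the other blocks, put $U:=\Pi(Z)-X^*$ and $V:=\Pi(-Z)-S^*$. From $\Pi(Z)\Pi(-Z)=0$ we get $X^*\Pi(-Z)+\Pi(Z)S^*=-UV$. By (3) and (4), this implies

$$|Z|R+R|Z|=UV+VU.$$

On the left, $|Z|$ may be replaced by $\operatorname{diag}(1,0,\sigma I)$ at the cost of $O(\|E\|^3)$. On the right, $U=JE+R$ and $V=U-E$. Up to $O(\|E\|^2)$, these two matrices are

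$$\begin{pmatrix}a&p^T&q^T\\ p&\Pi(T)&0\\ q&0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0&-\sigma q^T\\ 0&\Pi(-T)&-F\\ -\sigma q&-F^T&-G\end{pmatrix}.$$

Multiplying them proves (11). $\square$

Suppose in addition that $\mathcal P-J_0$ has a uniformly bounded inverse. Then $E^+=O(\|E\|^2)$ and $(\mathcal P-J_0)E^+\doteq R$. Inserting (11) into (7)–(10), we obtain

$$\begin{aligned}\xi&\doteq\Lambda\mathcal Q(qq^T)+c\mathcal B(Y)+(v^TR_{\beta*})e_*,&z&\doteq-\sigma\xi-w,\\ q^+&\doteq\xi+w/(1+\sigma),&M^+&\doteq-qq^T-2\Lambda\mathcal Q^*z,\\ p^+&\doteq-R_{\beta0},&F^+&\doteq R_{\beta\gamma}+z_*ve_*^T,\\ T^+&\doteq2c\sigma\Lambda\psi(u)I-2c\mathcal B^*w+\mathcal P_{\mathcal K}Y,\qquad&Y&\doteq J_\beta T^++R_{\beta\beta}.\end{aligned} \tag{13}$$

For $M^+$ we used

$$a^+\doteq\tfrac\sigma2\|q\|^2,\qquad G^+\doteq-qq^T-\tfrac{\sigma^2}2\|q\|^2I-2\Lambda\mathcal Q^*z.$$

The first constraint in (7) was chosen so that the multiples of the identity cancel.

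The next result describes what happens in (D) when $T$ becomes positive definite.

**Lemma 4.3** *For* (D) *there is $r>0$ with the following property. Let $E$ be small and satisfy (B) with $T\succ0$. Assume that $\|F-\mu ve_*^T\|\le\mu/10$ for some $\mu\ge\|E\|^{5/4}$. Then $\mathcal P-J$ is singular, and every solution of (4) satisfies $\|E^+\|\ge2r$.*

**Proof.** The positive eigenspace of $Z$ has dimension $k+1$. The symmetric matrices supported on it are fixed by $J$. They form a space of dimension $(k+1)(k+2)/2$, whereas

$$m=\tfrac12(k+1)(k+2)+\nu d+2-\dim\mathcal K<\tfrac12(k+1)(k+2).$$

A nonzero such matrix therefore lies in $\mathcal L$, and hence in the kernel of $\mathcal P-J$.

Let $P_+$ and $P_-$ be the positive and negative spectral projectors of $Z$. We have $P_-V_\beta=0$ and $P_-e_0=O(\|E\|)$. By (12), it follows that $P_-e_i=O(\mu)$ for $i\in\beta$. Thus $D-P_+DP_+=O(\mu\|D\|)$ for $D\in\mathcal K$. As $I-J$ annihilates $P_+DP_+$, we get

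$$(I-J)D=O(\mu\|D\|),\qquad D'\bullet(I-J)D=O(\mu^2\|D\|\|D'\|)\qquad(D,D'\in\mathcal K).$$

Write a solution of (4) as $E^+=D+E'$ with $D\in\mathcal K$ and $E'\perp\mathcal K$. By Lemma 4.1 (a), the kernel of $\mathcal P-J_0$ is $\mathcal K$. Hence $E'=O(\|E\|^2+\mu\|D\|)$.

Test (4) with $D_0:=e_1e_2^T+e_2e_1^T\in\mathcal K$. This gives

$$D_0\bullet R=(I-J)D_0\bullet(D+E')=O(\mu^2\|D\|+\mu\|E\|^2).$$

On the other hand, (11) gives $D_0\bullet R\doteq-2(FF^T)_{12}/\sigma$, and $(FF^T)_{12}\ge\mu^2/2$. Both $\|E\|^3$ and $\mu\|E\|^2$ are $o(\mu^2)$. So $\|D\|$ is bounded below by a positive constant. $\square$

## 5 Local Convergence Analysis

After rescaling, (13) is a perturbation of $u\mapsto Q(u)$. We must show that the perturbation never destroys the computation, with a tolerance that can be found without knowing whether the machine reaches a marked state.

Consider a vector $q_0=(u_0,y_0)$ and a finite sequence $(q_t,z_t,p_t,F_t,T_t)_{t\ge1}$, with the dimensions used in Section 4. Let $z'$ denote the readout part of $z$. Suppose that, for numbers $b_1$ and $0<\sigma\le\vartheta$,

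$$u_0\in\mathcal U_b,\qquad\|y_0\|,\|y_1\|,\|T_1\|,\|F_1\|\le b_1,\qquad\|u_1-Q(u_0)\|,\|z_1\|,\|p_1\|\le\vartheta. \tag{14}$$

For a step from $t\ge1$ to $t+1$, omit the index $t$ and use the subscripts $\pm$ for $t\pm1$. Put

$$\omega:=|q_-^Tq|,\qquad\zeta:=\vartheta\omega\|y_-\|+\vartheta\big(\|p\|+\|F\|+\|T\|+\|y\|\big)^2+\vartheta^{2^t}.$$

Suppose that every such step satisfies, for all layers $i$,

$$\|u_+^{[i]}-Q(u)^{[i]}\|+\|z_+^{[i]}-2\sigma Q(u)^{[i]}\|\le3\|((\mathcal Q^*z)q)^{[i]}\|+\vartheta\omega\|u_-^{[i]}\|+\zeta, \tag{15}$$

and, for some $\vartheta'\in[0,\vartheta]$,

$$\begin{gathered}\|y_+\|\le\|\iota\||\psi(u)|+\zeta,\qquad\|z'_+\|\le2\sigma\|\iota\||\psi(u)|+\zeta,\qquad\|p_+\|\le\vartheta\|Fq\|+\zeta,\\ \|T_+-\psi(u)I\|\le\zeta,\qquad\|F_+-\psi(u)ve_*^T+\vartheta'pq^T\|\le\zeta.\end{gathered} \tag{16}$$

**Lemma 5.1** *From the data of Section 3, the dimensions and $b_1$, one can compute $\vartheta\in(0,\frac12)$ such that (14)–(16) imply, for every step from $t\ge1$ to $t+1$,*

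$$\chi_t\psi(u_t)\ge\eta_t^{205},\qquad\|T_{t+1}-\psi(u_t)I\|,\ \|F_{t+1}-\psi(u_t)ve_*^T\|\le\tfrac1{10}|\psi(u_t)|. \tag{17}$$

**Proof.** In this proof, $K$ denotes computable constants that are independent of $t$, $\sigma$ and $\vartheta$. With $\eta=\eta_t$ and $s=s_t$, consider the following statements at time $t\ge2$.

(I1) The registers of $u$ in layer $t$ are $sx_t$, where $x_1,\dots,x_t$ is a pseudo-orbit and $s\ge\max(2,s_-^2/2)$.

(I2) Delete these registers from $u$, and delete layer $t$ from $z$. In both resulting vectors, layer $t-1$ has norm at most $\eta^{275}s$, layer $t-2$ has norm at most $\eta^{260}s$, and every other layer has norm at most $\eta^{300}s$. Moreover, $\|z^{[t]}\|\le\eta^{-4}s$.

(I3) The norms of $y,z',T,F$ are at most $\eta^{190}s$, and $\|p\|\le\eta^{220}s$. The columns of $F$ in layer $t$ have total norm at most $\eta^{300}s$.

*Induction step.* Assume these statements at times $t-1$ and $t$. Let $t$ be so large that $2^{-2^t}\le\eta^{400}$. By (5), $\eta\le\eta_-\le\eta^{0.99}$. The largest bound for a contribution to $q_-^Tq$ comes from layer $t-1$, and we find

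$$\omega\le K\eta^{274}s_-s,\qquad\zeta\le K\eta^{380}s^2.$$

The matrix $\mathcal Q^*z$ is block diagonal with respect to the layers, and

$$\|((\mathcal Q^*z)q)^{[i]}\|\le K\|z^{[i+1]}\|\|u^{[i]}\|+K\|z'\|\|\nabla\psi(u)^{[i]}\|.$$

Lemma 3.1 gives $\|u^{[t]}\|\le K\eta^{-1}s$ and $\|\nabla\psi(u)^{[t]}\|\le K\eta^{95}s$. The right-hand side of (15) is therefore at most

$$\begin{cases}K\eta^{271}s^2&\text{in layer }t-1,\\ K\eta^{285}s^2&\text{in layer }t,\\ K\eta^{380}s^2&\text{in all other layers.}\end{cases} \tag{18}$$

Up to an error $K\eta^{520}s^2$, the vector $Q(u)$ consists of the registers $s^2f_t(x_t)$ in layer $t+1$, and $\psi(u)$ equals $s^2\psi_0(x_t)$. Every coordinate of $f_t(x_t)$ lies between $\eta^{206}$ and $K\eta^{-2}$. For small $\eta$, (18) thus gives (I1) at time $t+1$.

It also gives (I2). Indeed, layers $t$ and $t-1$ are now one and two places behind the active layer, and

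$$285>1.01\cdot275,\qquad271>1.01\cdot260,\qquad380>1.01\cdot300.$$

Next, $|\psi(u)|\le K\eta^{195}s^2$, $\|Fq\|\le K\eta^{299}s^2$ and $\|pq^T\|\le K\eta^{219}s^2$. The columns of $pq^T$ in layer $t+1$ have norm at most $\eta^{520}s^2$. So (16) gives (I3) at time $t+1$. Finally, $\chi_t\psi(u)\ge\frac12\eta^{204}s^2$, and (17) follows from (16).

These arguments are valid for all $t\ge t_0$, where $t_0\ge3$ is computable and independent of $\sigma$ and $\vartheta$.

*Start of the induction.* For $1\le t\le t_0$, (14)–(16) show successively that all variables are bounded and that

$$u_t-Q^t(u_0),\quad z_t,\quad p_t,\quad\zeta$$

are $O(\vartheta)$. Here $Q^t$ is the $t$-th iterate of $Q$, and the constants are computable from $t_0$ and the data. For $2\le t\le t_0$, the norms of $y_t,T_t,F_t$ are at most $K|\psi(u_{t-1})|+O(\vartheta)$, and the columns of $F_t$ in the layers are $O(\vartheta)$.

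By Lemmas 3.1 and 3.2, the exact orbit $Q^t(u_0)$ satisfies the required bounds with a margin that is uniform on $\mathcal U_b$. For (I3) we use $K\eta_{t-1}^{195}<\eta_t^{190}$, which holds for $t\ge t_0-1$ if $t_0$ was taken large enough. A computable choice of $\vartheta$ therefore gives (17) for $t<t_0$, and (I1)–(I3) at times $t_0-1$ and $t_0$. $\square$

**Proof of Theorem 2.3.** The parameters are chosen in the order $b,\kappa,k,b_1,\vartheta,c,\Lambda$. The constants hidden in $\doteq$ affect only the admissible radius, which need not be computed.

*Step 1: the starting directions.* Let $H$ be a standard Gaussian symmetric matrix with respect to $\bullet$. We impose four conditions, each of which fails with probability at most $\delta/4$.

(i) The $u$-part of $H_{\gamma0}$ has norm at most $b$, and its $\tau$-coordinate has modulus at least $2/b$. The distribution of this vector does not depend on $k$, so $b$ can be computed first. Lemma 3.2 then provides $\kappa$.

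(ii) For (D), let $P$ be the negative spectral projector of $H_{\beta\beta}$, and let $P_0$ be its leading $k_0\times k_0$ block. We require

$$P_0\succeq\tfrac13I,\qquad\|\mathcal P_{\mathcal K}P\|\le\tfrac1{18}. \tag{19}$$

Given its rank $j$, the projector $P$ is uniformly distributed. Its diagonal entries have mean $j/k$, its other entries have mean zero, and all variances are at most $1/k$. Hence $\|P_0-(j/k)I\|>\frac1{18}$ has probability at most $324k_0^2/k$. By the semicircle law [3], $j\ge0.4k$ with probability at least $1-\delta/8$ once $k$ exceeds a constant depending only on the fixed $\delta$. A suitable $k$ can thus be computed.

(iii) $\|H\|$ is below a bound computed from Markov's inequality.

(iv) The eigenvalues of $H_{\beta\beta}$ have modulus at least some positive constant.

These conditions define a compact set $\Omega\not\ni0$ of Gaussian measure at least $1-\delta$. We prove the assertions for all $E_0=\varepsilon H$ with $H\in\Omega$ and $0<\varepsilon\le\varepsilon_0$. This suffices: for $W^0$ uniform in a ball, the direction of $E_0$ is uniformly distributed, and $\|E_0\|$ is at most $\sqrt2$ times the radius.

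*Step 2: scaling.* Let $q_t,p_t,F_t,T_t$ be the blocks of $E_t=Z^t-Z^*$. For $t\ge1$, let $z_t$ be the vector $z$ of the step that produced $W^t$. With $\varepsilon_t:=\Lambda^{-1}(\Lambda\varepsilon)^{2^t}$, put

$$q_t=\varepsilon_t\hat q_t,\quad p_t=\varepsilon_t\hat p_t,\quad F_t=\sigma\varepsilon_t\hat F_t,\quad T_t=2c\sigma\varepsilon_t\hat T_t,\quad z_t=-\tfrac12\varepsilon_t\hat z_t.$$

In the step from $t$ to $t+1$, put $\xi=\varepsilon_{t+1}\hat\xi$ and $w=\varepsilon_{t+1}\hat w$. Note that $\varepsilon_{t+1}=\Lambda\varepsilon_t^2$ and $\hat u_0\in\mathcal U_b$.

As long as the inverses of $\mathcal P-J_0$ are uniformly bounded, we have

$$\|E_t\|\le(K_1\varepsilon)^{2^t} \tag{20}$$

for some constant $K_1$. The remainders in (13) are $O(\|E_t\|^3)$. Substituting the formula for $M_t$ causes a further error $O(\|E_{t-1}\|^3\|E_t\|)$. After scaling, all these errors are at most $(K_2\sqrt\varepsilon)^{2^t}$. For small $\varepsilon_0$ they are absorbed by the term $\vartheta^{2^t}$ in $\zeta$, or by the slack in the first step. We omit them below.

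By (13), every step satisfies

$$\hat q_+=\hat\xi+\hat w/(1+\sigma),\qquad\hat z_+=2\sigma\hat\xi+2\hat w. \tag{21}$$

We write $O_c(\cdot)$ for bounds whose constants are computable and may depend on $c$, but not on $\Lambda$.

*Step 3: the first iteration.* Here $J_\beta=\Pi'(H_{\beta\beta})$. For (D) and $D\in\mathcal K$, (19) gives

$$D\bullet(I-J_\beta)D\ge\|PDP\|^2\ge\tfrac19\|D\|^2. \tag{22}$$

For (N), the space $\mathcal K$ is trivial. In both cases, Lemma 4.1 (a) and compactness show that $\mathcal P-J_0$ is uniformly invertible on $\Omega$. So (13) applies, and $\hat w=O_c(1/\Lambda)$.

Write $T^+=D+T'$ with $D=\mathcal P_{\mathcal K}Y$. The last line of (13) implies

$$\mathcal P_{\mathcal K}(I-J_\beta)D=\mathcal P_{\mathcal K}(J_\beta T'+R_{\beta\beta}).$$

Since $J_\beta I=I-P$, (19) and (22) yield

$$\|\hat T_1-\psi(\hat u_0)I\|\le\tfrac12|\psi(\hat u_0)|+O_c(1/\Lambda).$$

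As $\psi(\hat u_0)\le-1$, we get $\hat T_1\preceq-\frac14I$ for large $\Lambda$.

The term $c\mathcal B(Y)$ contributes at most $\|\hat T_1\|+O_c(1/\Lambda)$ to $\hat\xi$, because $2c^2\sigma=1/\theta$. Thus $\hat\xi,\hat y_1,\hat T_1,\hat F_1$ are bounded independently of $c$, up to $O_c(1/\Lambda)$. Furthermore,

$$\hat u_1-Q(\hat u_0)=O_c(1/\Lambda),\qquad\hat p_1=O_c(1/\Lambda),\qquad\hat z_1=2\sigma\hat\xi+O_c(1/\Lambda).$$

We can therefore compute $b_1$ and obtain $\vartheta$ from Lemma 5.1. We then choose first $c$ and afterwards $\Lambda$ so large that $\sigma\le\vartheta$ and that (14) holds for the scaled variables.

*Step 4: later iterations.* Let $t\ge1$ and assume (B), with $T_t\prec0$ in the case of (D). Then $J_\beta$ is $0$ or $I$, and $\mathcal P-J_0$ is invertible by Lemma 4.1 (a). The formula for $M_t$ gives

$$\hat w=(\mathcal Q^*\hat z)\hat q-\Lambda^{-2}(\hat q_-^T\hat q)\hat q_-+\sigma\Lambda^{-1}\hat F^T\hat p. \tag{23}$$

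The $u$-part of $\hat\xi$ is $Q(\hat u)$. Hence (21) and (23) imply (15) for large $\Lambda$.

Call a term *negligible* if its norm is at most

$$O_c(1/\Lambda)\Big(|\hat q_-^T\hat q|\,\|\hat y_-\|+\big(\|\hat p\|+\|\hat F\|+\|\hat T\|+\|\hat y\|\big)^2\Big).$$

The first term in (23) has no readout part, so the readout part of $\hat w$ is negligible. After scaling, so are $R_{\beta\beta}$, $R_{\beta*}$, $\Pi(T)F$ and $\Pi(-T)p$. Up to negligible terms, (13) now gives the following.

- If $T_t\prec0$, then $Y=R_{\beta\beta}$. Thus $\hat T_+=\psi(\hat u)I$, and the readout part of $\hat\xi$ is $\psi(\hat u)\iota$.
- If $T_t\succ0$ in (N), then $\mathcal P_{\mathcal K}=0$, and again $\hat T_+=\psi(\hat u)I$. Now $c\mathcal B(Y)$ cancels the coordinate belonging to $B_l$, and the readout part of $\hat\xi$ is $-\psi(\hat u)e_*$.
- In both cases, $\hat p_+=\sigma\Lambda^{-1}\hat F\hat q$ and $\hat F_+=\psi(\hat u)ve_*^T-(\sigma\Lambda)^{-1}\hat p\hat q^T$.

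Together with (21), this proves (16) as soon as $\Lambda$ exceeds a computable threshold that is independent of $t$. The data are now fixed.

*Step 5: conclusion.* We argue by induction on $t$. If Step 4 applies to the iterations $1,\dots,t$, then (20) holds at $t+1$, and Lemma 5.1 shows that $T_{t+1}$ is definite with sign $\chi_t$. By (17) and $\eta_t\ge\eta_1^{2^{t-1}}$, its eigenvalues have modulus at least $(K_3\varepsilon)^{2^{t+1}}$ for a constant $K_3>0$. If $\varepsilon_0$ is small, then

$$(K_3\varepsilon)^{2^{t+1}}\ge(K_1\varepsilon)^{(5/4)2^{t+1}}\ge\|E_{t+1}\|^{5/4}$$

for all $t$ simultaneously. So (B) holds at $t+1$. It holds at $t=1$ by Step 3. By Lemma 4.2, the $k$ small eigenvalues of $Z^{t+1}$ have sign $\chi_t$.

For (N), the induction never stops. By (3) and (12), the two elements of $\partial_B\Theta(W^*)$ correspond to $J_\beta=0$ and $J_\beta=I$, and both are invertible by Lemma 4.1 (a). This proves (c).

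For (D), the induction never stops if no marked state is reached. This proves (a). Otherwise, the first positive definite $T_t$ occurs at $t=\nu i+3$. By (17), the matrix $F_t$ satisfies the hypothesis of Lemma 4.3 with $\mu=\sigma\varepsilon_t\psi(\hat u_{t-1})$. The inequality $\mu\ge\|E_t\|^{5/4}$ follows as above. Since $\|W^+-W^*\|\ge\|E^+\|/\sqrt2$, Lemma 4.3 proves (b). $\square$

## 6 Consequences and Illustrative Examples

Keep $\delta$ fixed. Call a program with solution $W^*$ *good* if, for every sufficiently small ball around $W^*$, the run from a uniformly random point is regular with probability at least $1-\delta$. Call it *bad* if there is $r>0$ such that, for every sufficiently small ball, the run has an $r$-breakdown with probability at least $1-\delta$.

**Corollary 6.1** *Consider rational programs, given together with a rational solution satisfying Assumption 2.2. No algorithm accepts all good programs and no bad program, even if it may run forever on the inputs it does not accept.*

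**Proof.** Applied to (D), such an algorithm would accept exactly the machines that never reach a marked state. $\square$

In particular, every sufficient condition that can be verified by a finite certificate misses some good program, unless it wrongly accepts a bad one.

**Corollary 6.2** *Consider rational programs, given together with a rational solution of defect one at which all elements of $\partial_B\Theta$ are invertible. No algorithm distinguishes between the following two cases, where the starting point is uniform in any sufficiently small ball:*

*(a) With probability at least $1-\delta$, the inertia of $Z^t$ is constant for $t\ge1$.*

*(b) With probability at least $1-\delta$, it changes infinitely often.*

**Proof.** Modify a machine so that, after reaching a marked state, it alternates between a marked and an unmarked state. Then apply Theorem 2.3 (c). $\square$

The defect in Corollary 6.2 is the smallest possible. Under strict complementarity, $Z^*$ is nonsingular, and the inertia is constant near $W^*$.

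**Example 6.3** Take a machine without marked states. The program (D) is then good. On the other hand, the Jacobians along $Z^*+\varepsilon\operatorname{diag}(0,I,0)$ converge to the element of $\partial_B\Theta(W^*)$ with $J_\beta=I$, whose kernel is $\mathcal K$. By [13, Theorem 4.6], condition (A.4) fails. So (A.4) is not necessary for quadratic convergence from any prescribed proportion, less than one, of the nearby starting points.

**Example 6.4** Take a machine that searches for a counterexample to Goldbach's conjecture and enters a marked state if it finds one. The program (D) is good if the conjecture is true, and bad otherwise.

**Example 6.5** Take a machine that visits a marked state infinitely often, with gaps tending to infinity. On (N), the method converges quadratically from all points near $W^*$. Nevertheless, with probability at least $1-\delta$, the inertia of the iterates is not even eventually periodic. An analysis based on identifying one smooth piece of $\Theta$ therefore cannot be carried over to Algorithm 2.1 without strict complementarity.

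## 7 Final Remarks

Primal and dual nondegeneracy can be tested by linear algebra, and they guarantee fast convergence from every nearby point. We have shown that, once dual nondegeneracy is dropped, fast convergence from most nearby points cannot be decided at all.

The obstruction lies in the iteration. Our programs are primal nondegenerate, and they satisfy the weak second order condition of [10], because the subspace on which that condition is tested is $\{0\}$. They are thus covered by the corrected Newton method of [10]. A standard line search on $\|\Theta\|^2$ does not help, however. By the error bound, $\|\Theta(W^{t+1})\|=O(\|\Theta(W^t)\|^2)$ before a breakdown, so all unit steps leading to it are accepted.

The result has several limitations. It concerns exact arithmetic, and the programs are very large. We make no claim about what happens if one continues from a distant solution of the singular system. Our construction also cannot give $\delta=0$, since (D) has an open cone of starting directions with singular Jacobian. We do not know whether undecidability persists with probabilities exactly one and zero, or for matrices of a fixed order.

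## References

[1] F. Alizadeh, J.-P. Haeberly and M.L. Overton: *Complementarity and nondegeneracy in semidefinite programming.* Mathematical Programming 77, 1997, pp. 111–128.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: *Log-barrier interior point methods are not strongly polynomial.* SIAM Journal on Applied Algebra and Geometry 2, 2018, pp. 140–178.

[3] G.W. Anderson, A. Guionnet and O. Zeitouni: *An Introduction to Random Matrices.* Cambridge University Press, 2010.

[4] C. Bao, C. Ding, F. Feng and J. Li: *Stratification for nonlinear semidefinite programming.* arXiv:2601.08362, 2026.

[5] V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou and J.N. Tsitsiklis: *Deciding stability and mortality of piecewise affine dynamical systems.* Theoretical Computer Science 255, 2001, pp. 687–696.

[6] L. Blum, F. Cucker, M. Shub and S. Smale: *Complexity and Real Computation.* Springer-Verlag, New York, 1998.

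[7] Z.X. Chan and D. Sun: *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming.* SIAM Journal on Optimization 19, 2008, pp. 370–396.

[8] Z. Deng, J. Hu, K. Deng and Z. Wen: *An efficient primal dual semismooth Newton method for semidefinite programming.* arXiv:2504.14333, 2025.

[9] Y. Disser and M. Skutella: *The simplex algorithm is NP-mighty.* ACM Transactions on Algorithms 15, 2019, Article 5.

[10] F. Feng, C. Ding and X. Li: *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity.* arXiv:2402.13814, 2024.

[11] D.S. Graça, M.L. Campagnolo and J. Buescu: *Computability with polynomial differential equations.* Advances in Applied Mathematics 40, 2008, pp. 330–349.

[12] A. Griewank: *Starlike domains of convergence for Newton's method at singularities.* Numerische Mathematik 35, 1980, pp. 95–111.

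[13] C. Kanzow and C. Nagel: *Quadratic convergence of a nonsmooth Newton-type method for semidefinite programs without strict complementarity.* Preprint 250, Institute of Applied Mathematics and Statistics, University of Würzburg, July 2003.

[14] P. Koiran, M. Cosnard and M. Garzon: *Computability with low-dimensional dynamical systems.* Theoretical Computer Science 132, 1994, pp. 113–128.

[15] M.L. Minsky: *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, 1967.

[16] D. Sun and J. Sun: *Semismooth matrix valued functions.* Mathematics of Operations Research 27, 2002, pp. 150–169.
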